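\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sO}{\widetilde{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sC}{\mathscr{C}}
\DeclareMathOperator{\ord}{ord}

\title{A Quadratic Probabilistic Algorithm for Polynomial Optimization without Regularity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S\subset\R^n$ be defined by $s$ polynomial equations and non-strict inequalities, and let $f$ be a polynomial, all with rational coefficients and degree at most $D$. We describe a probabilistic algorithm that computes the infimum of $f$ on $S$ \emph{exactly}, tells whether it is attained, and in that case produces a minimizer. No regularity or compactness is required of the input.

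For each possible set of active constraints, the number of arithmetic operations is essentially \emph{quadratic} in the B\'ezout number $\max_{k\le s}\binom nkD^k(D-1)^{n-k}$. For an arbitrary real algebraic set, the total is essentially $(2D-1)^{2n}$ times the cost of evaluating the input. The algorithm of Greuet and Safey El Din needs radical equations defining an equidimensional variety with finitely many singular points, and is essentially cubic in $(sD)^n$. The gain comes from a method that takes limits with respect to two infinitesimals at about the cost of one.
\end{abstract}

\section{Introduction}

Let $\X=(X_1,\dots,X_n)$ and let $f,f_1,\dots,f_s\in\Q[\X]$ have degree at most $D$, where $D\ge2$. For some $0\le s_0\le s$, put
\[
S=\{x\in\R^n\mid f_1(x)=\dots=f_{s_0}(x)=0,\ f_{s_0+1}(x)\ge0,\dots,f_s(x)\ge0\}.
\]
The problem studied here is to compute $f^\star=\inf_Sf$ as a real algebraic number, and a minimizer when there is one.

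\paragraph*{Motivation and prior work}
Quantifier elimination solves this problem within $((s+1)D)^{O(n)}$ operations \cite[Chapter 14]{BPR}. It uses several infinitesimals, each of which raises the constant in the exponent. Dedicated algorithms control this constant by restricting the input.

For $S=\R^n$, Safey El Din \cite{S08} obtained the bound $O(n^7D^{4n})$; see also \cite{BFS}. Greuet and Safey El Din \cite{GS} treat equality constraints that generate a radical ideal and define an equidimensional variety with finitely many singular points. If the input is evaluated in $L$ operations and the constraints form a reduced regular sequence, their algorithm performs
\[
\sO\Big(L\big(\sqrt[3]{2}\,(s+1)D\big)^{3(n+2)}\Big)
\]
operations. Their general bound is at least $L2^nD^{3n+6}$ for every variety other than $\mathbb C^n$. The algorithm of Bank, Giusti, Heintz and Safey El Din \cite{BGHS} also has regularity assumptions, and is cubic in an intrinsic degree. El Hilany and Tsigaridas \cite{ET} study possibly unattained infima over $\R^n$ and over generic semi-algebraic sets.

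Jeronimo and Perrucci \cite{JP} accept arbitrary equations and inequalities. They assume that $f^\star$ is attained and that the set of minimizers has a compact connected component. Their cost is cubic in the number $\delta$ defined below (with $D$ even), although their candidate points are found in quadratic time. Quadratic bounds are also known for the critical points of generic problems, where even the bit complexity has been analyzed \cite{SS}. To our knowledge, no subcubic bound was known for an infimum that may not be attained, even when $S=\R^n$.

\paragraph*{Main results}
We remove the regularity assumptions of \cite{GS}, allow inequalities, and lower the exponent from three to two. Put
\[
\delta_k=\binom nkD^k(D-1)^{n-k},\qquad \delta=\max_{0\le k\le\min(s,n)}\delta_k .
\]
The number $\delta_k$ is the algebraic degree of a generic problem with $k$ active constraints \cite{NR}. Let $\Upsilon$ be the number of ways to choose at most $n$ constraints, with a sign for each chosen equation, so that $\Upsilon\le\sum_{k\le n}2^k\binom sk$.

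After scaling, the input polynomials have integer coefficients. They are given by a division-free straight-line program of length at most $L$, with $L>s$, together with a bound $\tau\ge2$ on the bit size of their coefficients. As in \cite{GS}, the operations $+,-,\times,\div$ and sign tests in $\Q$ have unit cost, and $\sO$ hides polylogarithmic factors.

On \emph{every} input, our algorithm computes $f^\star$, decides whether it is attained, and if so returns a minimizer, within
\[
\sO\big(n^{O(1)}\,L\,D^5\,\Upsilon\,\delta^2\log\tau\big)
\]
operations (Theorem \ref{thm:main}). For an arbitrary real algebraic set this gives
\[
\sO\big(L\,D^5\,(2D-1)^{2n}\log\tau\big)
\]
(Corollary \ref{cor:main}). The exponential part is smaller than in \cite{GS} by a factor of at least $\max(16/9,D/2)^n$. The factor $\log\tau$ comes only from isolating roots of univariate polynomials, a step that is not charged in \cite{GS}. We do not analyze bit complexity, and the algorithm has not been implemented.

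The algorithm relaxes the constraints by an infinitesimal $\eta$, which removes singularities. It adds $\frac\eps2\|\X-u\|^2$ to $f$, which creates minimizers. It then lets $\eta$ tend to $0$, and afterwards $\eps$. Deformations of both kinds are classical \cite{BPR,HJ,JP,RRS}. The difficulty is that a parametrization of the critical points in terms of $(\eta,\eps)$ may have about $\delta^3$ coefficients.

We never compute that parametrization. As $\eta\to0$, the critical points tend to a curve lying over the $\eps$-line. We attach a \emph{weight} $w$ to each component of this curve. Up to small factors, precision $w$ in $\eta$ is enough to follow the component by Newton iteration, and precision $\delta/w$ in $\eps$ is enough to reconstruct it. The product of the two precisions is thus about $\delta$ instead of $\delta^2$.

Balancing multiplicity against degree is reminiscent of Lecerf's lifting of multiple components \cite{Le}. His method applies to irreducible components of the system at $\eta=0$, whereas our curves may lie inside components of higher dimension. We also rely on global Newton lifting \cite{GLS,Sc}, multihomogeneous homotopy \cite{SS}, limits of parametrizations \cite{RRS}, and the pseudo-inverses of Moroz and Schost \cite{MS}, which serve a related purpose in \cite{PW}.

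\paragraph*{Plan of the paper}
Section \ref{sec:def} sets up the deformation and the weights. The algorithm is given in Section \ref{sec:algo}. Section \ref{sec:correct} proves it correct, assuming a theorem on the computation of the limit curves that is established in Section \ref{sec:curves}. Section \ref{sec:cost} bounds the total cost.

\section{Notations and Basic Definitions}\label{sec:def}

\subsection{Standard notions}
All fields have characteristic zero. Products, divisions and gcds of univariate polynomials, Pad\'e approximants, and arithmetic on truncated series modulo a monic polynomial are computed in softly linear time \cite{GG}.

\paragraph{Puiseux series}
The order of a Puiseux series $x$ is written $\ord x$. For a vector or a polynomial, it is the least order of an entry or coefficient. We call $x$ \emph{bounded} if $\ord x\ge0$, and then $\lim x$ is its constant term.

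A curve in the space of $(t,Z_1,\dots,Z_r)$ is \emph{horizontal} if $t$ is constant on none of its components. Its generic fiber is a finite set of vectors of Puiseux series in $t$. The limits of the bounded ones are exactly the points of the curve above $t=0$.

\paragraph{Parametrizations}
Let $\cF$ be a finite set defined over a field $\mathbb K$, and let $\varphi\in\mathbb K[Z]$ be injective on $\cF$. For a rational function $\rho$ defined on $\cF$, put
\[
q=\prod_{z\in\cF}(T-\varphi(z)),\qquad q^\rho=\sum_{z\in\cF}\rho(z)\,\frac{q}{T-\varphi(z)}.
\]
A prime on a polynomial denotes the derivative in $T$. The polynomial of degree less than $\deg q$ with value $\rho(z)$ at each $\varphi(z)$ is $q^\rho/q'\bmod q$. For $\rho=Z_j$ we call it $v_j$, and $(q,v)$ is the \emph{parametrization} of $\cF$.

\paragraph{Newton lifting}
Let $H\in\mathbb K[t,Z]^r$ and $\varphi\in\mathbb K[t,Z]$. Let $J$ and $A$ be the determinant and the adjugate of $\partial H/\partial Z$. A solution is \emph{nonsingular} if $J$ does not vanish there. Nonsingular solutions of $H(0,Z)$ extend uniquely to power series solutions. So a parametrization of a set of them extends to a unique triple $(q,v,\omega)$ over $\mathbb K[[t]]$, with $q$ monic and $v,\omega$ of smaller degree, such that
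\begin{equation}\label{eq:triple}
H(v)\equiv0,\qquad\varphi(v)\equiv T,\qquad\omega J(v)\equiv1\pmod q .
\end{equation}
We use the following form of the iteration of \cite{GLS}. With a new variable $Y$, put
\[
N=-YAH,\quad\Psi=\big(Z+N,\ 2Y-Y^2(J+\nabla J\cdot N)\big),\quad\Phi=\varphi+\nabla\varphi\cdot N .
\]
Let $(q,v,\omega)$ be the triple truncated modulo $t^j$. Compute $\psi=\Psi(v,\omega)$ and $\chi=\Phi(v,\omega)-T$ modulo $(q,t^{2j})$. Then the triple modulo $t^{2j}$ is
\begin{equation}\label{eq:newton}
q-(\chi q'\bmod q),\qquad\psi-(\chi\psi'\bmod q).
\end{equation}
To see this, let $\xi$ be a root of $q$ modulo $t^{2j}$ and $z$ the corresponding series solution. The ordinary Newton step gives $\psi(\xi)=(z,1/J(z))$ and $\xi+\chi(\xi)=\varphi(z)$. Since $t^j$ divides $\chi$, any polynomial $F-(\chi F'\bmod q)$ takes the value $F(\xi)$ at $\xi+\chi(\xi)$.

\paragraph{Regular values}
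We use Sard's theorem in its algebraic form. Suppose that a polynomial map is defined over $\mathbb K$ and that its value at $x$ has algebraically independent coordinates over $\mathbb K$. Then its differential at $x$ is surjective.

\subsection{Definitions}

\paragraph{Deformed Lagrange systems}
Let $g_1,\dots,g_m$ be the list $f_1,\dots,f_s,-f_1,\dots,-f_{s_0}$, so that $S=\{g_1\ge0,\dots,g_m\ge0\}$. Let $\cI$ consist of the subsets of $\{1,\dots,m\}$ with at most $n$ elements that contain no pair $\{i,s+i\}$. Then $|\cI|=\Upsilon$.

The random choices of the algorithm are
\[
\pi=(u_1,\dots,u_n,\ \gamma_1,\dots,\gamma_m,\ \ell_1,\dots,\ell_{2n},\ e,\ b).
\]
Unless stated otherwise they are treated as \emph{indeterminates}. We put $K=\Q(\pi)$ and $K_0=\Q(u,\gamma)$.

Fix $I\in\cI$ with $k$ elements. Put $r=n+k$, $Z=(\X,(\Lambda_i)_{i\in I})$ and $\Lambda_0=1-\sum_{i\in I}\Lambda_i$. Let $G\in K_0[\eta,\eps,Z]^r$ be the system
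\[
g_i+\eta\gamma_i\quad(i\in I),\qquad
\Lambda_0\big(\nabla f+\eps(\X-u)\big)-\sum_{i\in I}\Lambda_i\nabla g_i .
\]
From now on $J$ and $A$ refer to $\partial G/\partial Z$. We shall use the numbers
\[
d=2nD+1,\qquad\Delta=(n+1)(nD+2)\,\delta,\qquad\Omega=d\Delta .
\]
The entries of $G$ have total degree at most $D+1$, so $\deg(\eta J)\le d$.

\paragraph{Limit curves and weights}
Let $\sS_I$ be the Zariski closure of $\{G=0,\ J\ne0\}$ in the space of $(\eta,\eps,Z)$. Each of its components is a surface that dominates the $(\eta,\eps)$-plane. Its section by $\eps=e$ is a horizontal curve $\Gamma$ over the $\eta$-line. The generic fiber $\cZ$ of $\Gamma$ is the set of nonsingular solutions of $G(\eta,e,Z)$ in Puiseux series in $\eta$.

\begin{definition}
The \emph{limit curve} $\sC_I$ is the union of the components of $\sS_I\cap\{\eta=0\}$ on which $\eps$ is not constant. Its points above $\eps=e$ are the limits of the bounded elements of $\cZ$. The \emph{weight} of such a point $y$ is
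\[
w(y)=\sum_{z\in\cZ,\ \lim z=y}\ord\big(\eta J(z)\big).
\]
\end{definition}

Proposition \ref{prop:weights} will show that $w(y)$ is an integer between $1$ and $\Omega$ that depends only on the component through $y$. For each power of two $W$ with $1\le W<2\Omega$, let $\sC_{I,W}$ be the union of the components whose weight satisfies $W/2<w\le W$. Let $\cZ_W$ be the set of bounded $z\in\cZ$ with $W/2<w(\lim z)\le W$.

\subsection{A useful property}
The first half of the algorithm produces data of the following kind.

\begin{definition}
Consider a finite family of triples $(P,p,v)$, where $P,p\in\R[T]$ are monic and $v\in\R[T]^n$. It is a \emph{family of candidates} for $(f,S)$ if the following hold.
\begin{enumerate}
\item If $f^\star$ is finite, it is a root of some $P$.
\item If $f^\star$ is attained, then $v(\xi)$ is a minimizer for some triple and some real root $\xi$ of its polynomial $p$.
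\end{enumerate}
\end{definition}

\subsection{Genericity properties}
Put $\ell=\sum_{j\le r}\ell_jZ_j$. Our parametrizations use either $\varphi=\ell$ or $\varphi=f+\eps\ell$, with $\eps$ replaced by $e$ when we work above $\eps=e$. In that situation, let $z,z'$ be vectors of Puiseux series whose coefficients are algebraic over $K_0(e,b)$. Since $1,\ell_1,\dots,\ell_r$ are linearly independent over the algebraic closure of this field,
\begin{equation}\label{eq:sep}
\ord\varphi(z)\le\ord z,\qquad\ord\big(\varphi(z)-\varphi(z')\big)\le\ord(z-z').
\end{equation}
Thus $\varphi(z)$ is bounded exactly when $z$ is, and $\varphi$ separates such vectors and also their limits.

\begin{lemma}\label{lem:limit}
Let $\cF$ be a finite set of such vectors in a variable $t$, defined over $K((t))$. Choose $a$ with $\ord(t^aq)=0$ and put $\bar q=\lim t^aq$. The roots of $\bar q$ are the values $\varphi(y)$ at the limits $y$ of the bounded elements of $\cF$.

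Let $\rho$ be a coordinate or a rational function bounded on $\cF$. Then $\bar q^\rho=\lim t^aq^\rho$ exists. The poles of $\bar q^\rho/\bar q$ are simple, and its residue at $\varphi(y)$ is $\sum_{\lim z=y}\lim\rho(z)$.
\end{lemma}

\begin{proof}
Up to a series of order zero, $t^aq$ is the product of the $T-\varphi(z)$ for $z$ bounded and the $T/\varphi(z)-1$ for $z$ unbounded. This proves the first claim. Next, $q^\rho/q=\sum_z\rho(z)/(T-\varphi(z))$. If $z$ is unbounded, then $\rho(z)/\varphi(z)$ is bounded by \eqref{eq:sep}, so its term tends to a constant. The other terms give the stated poles and residues.
\end{proof}

\section{Algorithm}\label{sec:algo}

\subsection{Outline}
The algorithm has two stages. The first computes the curves $\sC_{I,W}$ and lets $\eps$ tend to $0$ on them. The limits of $f+\eps\ell$ are the candidate values, and the limits of $\X$ are the candidate minimizers. The second stage finds $f^\star$ among the candidate values by bisection. Each comparison is an emptiness test, which the first stage performs when it is run with the zero objective.

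\subsection{Specifications}
A real algebraic number is encoded by a polynomial and an isolating interval. A minimizer is encoded by a pair $(p,v)$ and an isolating interval for a root of $p$.

The second stage uses a rational $\sigma>0$ with the following property. The complex roots of all the polynomials $P$ and $p$ in the family of candidates for $(f,S)$ have modulus at most $1/\sigma$, and distinct roots are more than $4\sigma$ apart. The value of $\sigma$ and the range of the random integers are fixed in Section \ref{sec:size}.

\subsection{Subroutines}

\subsubsection*{\textsf{SignDetermination}}
Given $p\neq0$ and $j$ further polynomials, all of degree at most $h$, this routine lists the sign vectors of the latter at the real roots of $p$. It uses $O(jh^2\log^3h)$ operations \cite{Pe}.

\subsubsection*{\textsf{ApproximateRoots}}
Given a polynomial of degree $h$, this routine approximates all its complex roots $\xi_i$ within $2^{-j}\max_i|\xi_i|$. It uses $O(h^2\log h\,\log(jh))$ arithmetic operations and comparisons \cite{Pan}. We ask for an error smaller than $\sigma$. A root is then real exactly when the imaginary part of its approximation is smaller than $\sigma$ in absolute value.

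\subsubsection*{\textsf{Limit}}
The input consists of $\bar q$ and some $\bar q^\rho$ as in Lemma \ref{lem:limit}. Let $p$ be the monic squarefree part of $\bar q$. The polynomial
\[
R_\rho=(p\,\bar q^\rho/\bar q)/p'\bmod p
\]
takes the residues of that lemma as values. Since $\bar q^1=\bar q'$, the routine can form $v_j=R_{Z_j}/R_1\bmod p$. It returns the parametrization $(p,v)$ of the set of limits, and the $R_\rho$. Each $\rho$ costs $\sO(\deg q)$ operations.

\subsubsection*{\textsf{LimitCurves}}
Given $I$ and $\varphi$, this routine returns, for each $W$, the polynomials $q,q^{Z_1},\dots,q^{Z_r}\in K(\eps)[T]$ of the generic fiber of $\sC_{I,W}$. It is described in Section \ref{sec:routine}.

\subsubsection*{\textsf{Candidates}}
This routine is written over $K$. To execute it, one replaces $\pi$ by a vector of random positive integers, drawn afresh at each call.

\medskip\hrule\smallskip
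\noindent$\textsf{Candidates}(f,S)$
\begin{itemize}
\item for each $I\in\cI$, call $\textsf{LimitCurves}(I,f+\eps\ell)$ and $\textsf{LimitCurves}(I,\ell)$;
\item for each $I$ and $W$, taking limits at $\eps=0$:
\begin{itemize}
\item $P\leftarrow$ the monic squarefree part of $\lim\eps^aq$, where $q$ comes from the first call and $\ord(\eps^aq)=0$;
\item $(p,v)\leftarrow$ the result of \textsf{Limit} on the output of the second call, keeping only $v_1,\dots,v_n$;
\end{itemize}
\item return all the triples $(P,p,v)$.
\end{itemize}
\hrule\medskip

\subsubsection*{\textsf{IsEmpty}}
Given a set $S'$ of the same form as $S$, this routine calls $\textsf{Candidates}(0,S')$. Using \textsf{SignDetermination}, it returns false if $v(\xi)\in S'$ for some triple and some real root $\xi$ of $p$, and true otherwise.

\subsubsection*{\textsf{FindInfimum}}
This routine receives $f$, $S$ and a family of candidates.

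\medskip\hrule\smallskip
\noindent$\textsf{FindInfimum}(f,S,\text{candidates})$
\begin{itemize}
\item if $\textsf{IsEmpty}(S)$, return $+\infty$;
\item $c_1\le\dots\le c_h\leftarrow$ rational approximations, with error smaller than $\sigma$, of the real roots of all the $P$;
\item if $h=0$ or $\textsf{IsEmpty}(S\cap\{f\le c_1-\sigma\})$ is false, return $-\infty$;
\item by bisection, find the least $i$ for which $\textsf{IsEmpty}(S\cap\{f\le c_i+\sigma\})$ is false, and let $P^\star$ be the polynomial that gave $c_i$;
\item in each triple, look for a real root $\xi$ of $p$ such that $x=v(\xi)$ satisfies
\begin{equation}\label{eq:test}
x\in S,\qquad P^\star(f(x))=0,\qquad f(x)<c_i+\sigma;
\end{equation}
\item return $P^\star$ and $]c_i-\sigma,c_i+\sigma[$, with one such $x$ if there is any, and with ``not attained'' otherwise.
\end{itemize}
\hrule\medskip

The existence of $\xi$ is decided by \textsf{SignDetermination}. When it exists, the least such root is found by bisection on the approximations $c$ of the real roots of $p$, adding the condition $\xi<c+\sigma$ to \eqref{eq:test}.

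\subsection{Main Algorithm}
The algorithm $\textsf{Optimize}(f,S)$ calls $\textsf{Candidates}(f,S)$, passes the result to \textsf{FindInfimum}, and returns its answer.

\section{Proof of correctness}\label{sec:correct}

The next theorem is the main technical result. Its proof is deferred to Section \ref{sec:curves}.

\begin{theorem}\label{thm:curves}
The routine \textsf{LimitCurves} can be carried out deterministically over $K$ with $\sO(n^{O(1)}LD^5\delta^2)$ field operations and zero tests. Its outputs have degree at most $\delta$ in $T$.
\end{theorem}

\subsection{Correctness of \textsf{Candidates}}
Call a real value of $\pi$ \emph{generic} if its coordinates are positive and algebraically independent over $\Q$. Such a value embeds $K$ in $\R$. For $\alpha>0$, put $F_\alpha=f+\frac\alpha2\|\X-u\|^2$.

\begin{lemma}\label{lem:prox}
Let $\pi$ be generic and $f^\star$ finite. Let $\alpha>0$ be transcendental over $K$. Then some $\sC_I$ contains a point $(\eps,Z)=(\alpha,x,\lambda)$ such that $x$ minimizes $F_\alpha$ on $S$ and $\lambda\in[0,1]^k$.
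\end{lemma}

\begin{proof}
Since $f$ is bounded below on the non-empty closed set $S$, the minimizers of $F_\alpha$ on $S$ form a non-empty compact set $\mathcal M$. Let $\mathcal B$ be a closed ball containing $\mathcal M$ in its interior. For rational $\beta>0$, put
\[
S_\beta=\{g_1+\beta\gamma_1\ge0,\dots,g_m+\beta\gamma_m\ge0\}\supset S,
\]
and let $x_\beta$ minimize $F_\alpha$ on $S_\beta\cap\mathcal B$. Then $F_\alpha(x_\beta)\le\min_SF_\alpha$, so every accumulation point of $x_\beta$ as $\beta\to0$ lies in $\mathcal M$. For small $\beta$, the point $x_\beta$ is therefore interior to $\mathcal B$ and is a local minimizer on $S_\beta$.

Let $I$ be the set of constraints of $S_\beta$ active at $x_\beta$. The values $g_i(x_\beta)=-\beta\gamma_i$, for $i\in I$, are negative and algebraically independent. So $I$ contains no pair $\{i,s+i\}$, and by Sard's theorem the $\nabla g_i(x_\beta)$ are linearly independent. Hence $I\in\cI$, and the Karush--Kuhn--Tucker theorem gives $\mu_i\ge0$ with $\nabla F_\alpha(x_\beta)=\sum_{i\in I}\mu_i\nabla g_i(x_\beta)$.

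The map
\[
(x,\mu)\longmapsto\Big((g_i(x))_{i\in I},\ \nabla f(x)+\alpha x-\sum_{i\in I}\mu_i\nabla g_i(x)\Big)
\]
is defined over $\Q(\alpha)$. Its value $((-\beta\gamma_i)_{i\in I},\alpha u)$ at $(x_\beta,\mu)$ has algebraically independent coordinates over that field. Its Jacobian matrix there is thus invertible.

Put $\lambda_\beta=\mu/(1+\sum_i\mu_i)$. The system $G(\beta,\alpha,Z)$ is obtained from this map in three steps: subtract the value above, make the local change of variables $\mu=\Lambda/\Lambda_0$, and multiply $n$ equations by $\Lambda_0\neq0$. So $(x_\beta,\lambda_\beta)$ is a nonsingular solution, and $(\beta,\alpha,x_\beta,\lambda_\beta)\in\sS_I$.

Let $\beta\to0$ along a sequence on which $I$ is constant and $(x_\beta,\lambda_\beta)$ converges. The limit $(0,\alpha,x,\lambda)$ lies on $\sS_I$, with $x\in\mathcal M$ and $\lambda\in[0,1]^k$. If $\eps$ is constant on a component of $\sS_I\cap\{\eta=0\}$, that constant is algebraic over $K_0$ and so differs from $\alpha$. The limit therefore lies on $\sC_I$.
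\end{proof}

\begin{proposition}\label{prop:generic}
At a generic real value of $\pi$, the output of \textsf{Candidates} is a family of candidates.
\end{proposition}

\begin{proof}
Assume that $f^\star$ is finite. Apply Lemma \ref{lem:prox} along a sequence $\alpha\to0$. After passing to a subsequence, all the points $(\alpha,x_\alpha,\lambda_\alpha)$ lie on one curve $\sC_{I,W}$. For every $x'\in S$,
\begin{equation}\label{eq:prox}
f^\star\le f(x_\alpha)\le f(x_\alpha)+\tfrac\alpha2\|x_\alpha-u\|^2\le f(x')+\tfrac\alpha2\|x'-u\|^2 .
\end{equation}
Hence $f(x_\alpha)\to f^\star$ and $\alpha\|x_\alpha-u\|^2\to0$. As $\lambda_\alpha$ is bounded, the number $t_\alpha=f(x_\alpha)+\alpha\ell(x_\alpha,\lambda_\alpha)$ tends to $f^\star$.

Let $q$ be the polynomial of $\sC_{I,W}$ for $\varphi=f+\eps\ell$. Then $\eps^aq$ vanishes at $(\alpha,t_\alpha)$, and its coefficients are continuous at $\eps=0$. This gives $P(f^\star)=0$.

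If $f^\star$ is attained, take $x'$ to be a minimizer. Then \eqref{eq:prox} gives $\|x_\alpha-u\|\le\|x'-u\|$. A subsequence of $(x_\alpha,\lambda_\alpha)$ thus converges to a real point of $\sC_{I,W}$ above $\eps=0$, whose first $n$ coordinates form a minimizer. By Lemma \ref{lem:limit}, the value $\xi$ of $\ell$ at this point is a real root of $p$, and $v(\xi)$ is that minimizer.
\end{proof}

Let $Q$ bound the number of steps that \textsf{Candidates} spends on one set $I$. By Theorem \ref{thm:curves}, we can take $Q=\sO(n^{O(1)}LD^5\delta^2)$.

\begin{proposition}\label{prop:special}
There is a non-zero $E\in\Q[\pi]$ of degree at most $\Upsilon2^{Q+1}$ with the following property. At every positive rational point $\pi^0$ with $E(\pi^0)\ne0$, \textsf{Candidates} returns the specialization of its output over $K$, and this is a family of candidates.
\end{proposition}

\begin{proof}
Write each element computed over $K$ as a fraction of polynomials in $\pi$, without simplifying. At step $j$ of the computation for one $I$, numerator and denominator have degree at most $2^j$. Let $E$ be the product of all the non-zero numerators. If $E(\pi^0)\ne0$, induction shows that no denominator vanishes at $\pi^0$ and that every zero test has the same outcome as over $K$. This proves the first claim.

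Now approach $\pi^0$ by generic real points and apply Proposition \ref{prop:generic}. The coefficients of the output converge. If $f^\star$ is finite, one of the $P$ vanishes at $f^\star$ along a subsequence, hence also at $\pi^0$. If $f^\star$ is attained, one triple provides a minimizer $v(\xi)$ along a subsequence. Since $p$ is monic, the real roots $\xi$ stay bounded, and we may assume that they converge. The set of minimizers is closed, so the triple at $\pi^0$ provides a minimizer too.
\end{proof}

\subsection{Correctness of \textsf{FindInfimum}}

\begin{proposition}\label{prop:find}
If every call to \textsf{Candidates} returns a family of candidates, and $\sigma$ has the property required in Section \ref{sec:algo}, then \textsf{Optimize} is correct.
\end{proposition}

\begin{proof}
The minimizers of the zero function on $S'$ are the points of $S'$, so \textsf{IsEmpty} is correct. Assume $S\neq\varnothing$. If $f^\star=-\infty$, the third step returns $-\infty$.

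Otherwise some $c_j$ approximates $f^\star$. Then $c_1-\sigma<f^\star<c_j+\sigma$. So the third step does not return, and the index $i$ exists and satisfies $i\le j$. Let $a$ be the root approximated by $c_i$. We have
\[
f^\star\le c_i+\sigma<a+2\sigma,\qquad a<c_i+\sigma\le c_j+\sigma<f^\star+2\sigma .
\]
By the choice of $\sigma$, it follows that $a=f^\star$ and that the returned interval is isolating.

A point $x\in S$ has $f(x)\ge f^\star$, so it satisfies \eqref{eq:test} exactly when $f(x)=f^\star$. If such a point exists, the family of candidates contains one.
\end{proof}

\section{Proof of Theorem \ref{thm:curves}}\label{sec:curves}

Fix $I$ and $\varphi$. We first show that a large weight forces a small degree, and then that a small weight forces small denominators. The routine combines these two facts.

\subsection{Geometric degree bounds}
In the groups of variables $(\X,\Lambda)$, the first $k$ equations of $G$ have bidegree at most $(D,0)$ and the others at most $(D-1,1)$.

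\begin{lemma}\label{lem:bezout}
A system with these bidegrees has at most $\delta_k$ nonsingular solutions. The degrees of $\sS_I$ and $\Gamma$ are at most $\Delta$. If $H^0$ and $H^1$ have these bidegrees, the closure of the nonsingular solutions of $tH^0+(1-t)H^1$ is a horizontal curve of degree at most $\Delta$.
\end{lemma}

\begin{proof}
We use the multihomogeneous B\'ezout bound for isolated solutions \cite{MoSo}, which gives the first claim at once.

For $\sS_I$, add two generic affine equations and use the groups $(\eta,\X)$, $\Lambda$, $\eps$. The bound is the coefficient of $x^{n+1}y^kz$ in $(Dx)^k((D-1)x+y+z)^n(x+y+z)^2$, namely
\[
(k+1)D^k(D-1)^{n-k}\left[\frac1{D-1}\binom n{k+1}+2\binom nk+(D-1)\binom n{k-1}\right].
\]
Since $\binom n{k\pm1}\le n\binom nk$, this is at most $(k+1)(nD+2)\delta_k\le\Delta$. The curve $\Gamma$ is a hyperplane section of $\sS_I$.

For the last curve, add one generic affine equation and use the groups $\X$, $\Lambda$, $t$. The bound is the coefficient of $x^ny^kz$ in $(Dx+z)^k((D-1)x+y+z)^n(x+y+z)$. Taking $z$ from one of the last $n+1$ factors contributes at most $\delta_k$. Taking it from one of the first $k$ contributes at most $(n+1)\delta_k$. The total is at most $(n+1)(k+1)\delta_k\le\Delta$.
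\end{proof}

\begin{proposition}\label{prop:weights}
The weight is a positive integer $w(C)$ that depends only on the component $C$ of $\sC_I$, and
\[
\sum_Cw(C)\deg C\le\Omega .
\]
The curve $\sC_{I,W}$ is defined over $K_0$ and has degree at most $2\Omega/W$.
\end{proposition}

\begin{proof}
The polynomial $\eta J$ vanishes on no component of $\sS_I$. Let $\sum m_C[C]$ be the sum of its divisors on these components. This cycle is effective and defined over $K_0$. B\'ezout's theorem gives $\sum m_C\deg C\le d\Delta=\Omega$. It suffices to prove that $w(y)=m_C$ when $y$ is a point of $C$ above $\eps=e$.

On each component of $\sS_I$, the multiplicity along $C$ is the length of the local ring at $C$ modulo $\eta J$. As $\eps$ is not constant on $C$, this ring is a local ring of the generic section $\eps=e$. In characteristic zero, extending scalars to an algebraic closure preserves this length at each point $y$ lying over $C$. By \cite[Example 1.2.3]{Fu}, $m_C$ is therefore the sum of the orders of $\eta J$ on the branches of $\Gamma$ at $(0,y)$.

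A branch on which $\eta$ has order $i$ and $\eta J$ has order $j$ gives $i$ elements of $\cZ$ with limit $y$, each with $\ord(\eta J)=j/i$. Summing over the branches gives $m_C=w(y)$.
\end{proof}

\begin{lemma}\label{lem:coeff}
Let $\cF$ be the generic fiber of a horizontal curve of degree at most $c$. Let $\varphi=h_1/h_0$ and $\rho=h_2/h_0$, where $\deg h_i\le c'$ and $h_0$ has no zero in $\cF$. Then the coefficients of $q$ and $q^\rho$ are quotients of polynomials of degree at most $cc'$ in $t$.
\end{lemma}

\begin{proof}
Consider $\Pi=\prod_{z\in\cF}(T-\varphi(z)-U\rho(z))=q-Uq^\rho+\cdots$. After multiplication by the least common denominator, its degree in $t$ is the sum of its pole orders at the points of the projective $t$-line. By Gauss's lemma, its pole order at one point is
\[
\sum_z\max\big(0,-\ord\varphi(z),-\ord\rho(z)\big),
\]
where the $z$ are expanded at that point.

The total is thus the number of poles of a generic combination $a_0+a_1\varphi+a_2\rho$ on the smooth projective model of the curve. This equals its number of zeros. For generic $a_0$, the zeros are simple and are distinct points of the affine curve. They lie on the hypersurface $\sum a_ih_i=0$, so there are at most $cc'$ of them.
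\end{proof}

\subsection{Denominators near a limit point}
Let $q_W=\prod_{z\in\cZ_W}(T-\varphi(z))$. Let $v$ and $\omega$ be the polynomials of smaller degree with values $z$ and $1/J(z)$ at $\varphi(z)$.

\begin{lemma}\label{lem:denom}
The polynomials $q_W$, $\eta^Wv$, $\eta^W\omega$ and $\eta^{2W}/q_W'\bmod q_W$ are bounded.
\end{lemma}

\begin{proof}
The roots of $q_W$ are bounded, hence so is $q_W$. Let $z\ne z'$ be in $\cZ_W$. Expand $0=G(z)-G(z')$ at $z'$ and multiply by $A(z')$. This gives
\[
\ord J(z')+\ord(z-z')\ge2\ord(z-z').
\]
With \eqref{eq:sep}, we obtain $\ord(\varphi(z)-\varphi(z'))\le\ord J(z')$. The left side is zero when $\lim z'\ne\lim z$. Summing over $z'$ gives
\[
\ord q_W'(\varphi(z))+\ord J(z)\le w(\lim z)\le W .
\]
Both terms on the left are non-negative. The polynomial with values $\rho(z)$ is
\[
\sum_{z\in\cZ_W}\frac{\rho(z)}{q_W'(\varphi(z))}\cdot\frac{q_W}{T-\varphi(z)} .
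\]
The claims follow by taking for $\rho(z)$ a coordinate of $z$, then $1/J(z)$, then $1/q_W'(\varphi(z))$.
\end{proof}

Euclid's algorithm could lose far more than $2W$ terms of precision when inverting $q'_W$. We use instead the following result of Moroz and Schost \cite[Section 3]{MS}.

\begin{proposition}\label{prop:MS}
Let $F_1,F_2\in K[[\eta]][T]$ have degree at most $h$ and be known modulo $\eta^{j+1}$. Assume $\eta^j\in\langle F_1,F_2\rangle$. With $\sO(hj)$ operations in $K$, one can compute $i\le j$ and $U_1,U_2$ of degree at most $h$ such that $U_1F_1+U_2F_2\equiv\eta^i\pmod{\eta^{i+1}}$.
\end{proposition}

\subsection{The routine \textsf{LimitCurves}}\label{sec:routine}
By \cite{BS,Be}, the polynomials $G$, $J$, $A$, $\nabla J$, $\Psi$ and $\Phi$ have division-free straight-line programs of length $L'=n^{O(1)}L$. We take $L'\ge r$.

\paragraph{Step 1: one fiber}
We compute the nonsingular solutions of $G(b,e,Z)$ by a homotopy of the type used in \cite{SS}. Build a system $H^0$ with the bidegrees of Lemma \ref{lem:bezout} by multiplying forms
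\[
X_1+cX_2+\dots+c^{n-1}X_n+c^n
\]
and the analogous forms in the $k$ multipliers, with a different positive integer $c$ for each factor. At most $n$ forms of the first kind and $k$ of the second vanish at one point. So a solution cancels exactly one factor of each equation. Hence $H^0$ has $\delta_k$ solutions, all rational and nonsingular, and interpolation gives their parametrization.

By Lemma \ref{lem:bezout}, their lifts at $t=1$ are all the nonsingular solutions of $tH^0+(1-t)G(b,e,Z)$. By Lemma \ref{lem:coeff}, lifting to precision $2D\Delta+1$ and Pad\'e approximation give their polynomials $q$ and $q^{Z_j}$ over $K(t)$.

Apply \textsf{Limit} at $t=0$. It returns solutions of $G(b,e,Z)$. These include all the nonsingular ones, because each of those extends to a power series in $t$. A gcd with $J(v)$ removes the others. The cost is $\sO(n^{O(1)}(L+D)D\delta\Delta)$.

\paragraph{Step 2: the curve $\Gamma$}
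Put
\[
\rho_0=1+\eta\,\frac{J\,\partial_\eta J-\nabla J\cdot A\,\partial_\eta G}{J^2}.
\]
For $z\in\cZ$ we have $dz/d\eta=-A\,\partial_\eta G/J$. So $\rho_0(z)$ is $\eta$ times the logarithmic derivative of the series $\eta J(z)$. It is therefore bounded, with limit $\ord(\eta J(z))$.

Since $b$ is transcendental over $K_0(e)$, lifting the result of Step 1 at $\eta=b$ gives the whole generic fiber of $\Gamma$. We compute in this way the polynomials $q$ and $q^\rho$ of $\cZ$ over $K(\eta)$, for $\rho\in\{Z_1,\dots,Z_r,1/J,\rho_0\}$. By Lemma \ref{lem:coeff} with $h_0=J^2$, their coefficients have degree $O(\Omega)$ in $\eta$. The cost is $\sO(L'\delta\Omega)$.

\paragraph{Step 3: the weights}
Apply \textsf{Limit} at $\eta=0$. It returns the polynomial $p$ of the limit points $y$, and a polynomial $R_{\rho_0}$ with $R_{\rho_0}(\varphi(y))=w(y)$. The points of $\sC_{I,W}$ above $e$ thus have the polynomial
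\[
p_W=\prod_{W/2<j\le W}\gcd(p,R_{\rho_0}-j).
\]
All the $p_W$ are found with $\sO(r\delta\Omega)$ operations.

The remaining steps are performed for each $W$ with $p_W\ne1$. Let $\kappa$ be the least power of two greater than $4D\Omega/W$, and put $M=W+1+4dW\log_2\kappa$. These are the precisions in $\eps$ and in $\eta$. Their product has a bound independent of $W$:
\begin{equation}\label{eq:balance}
M\kappa=\sO(dD\Omega).
\end{equation}

\paragraph{Step 4: the solutions of a given weight}
We compute $q_W$, $\eta^Wv$ and $\eta^W\omega$ modulo $\eta^M$.

Let $F=\eta^aq$ have order zero. The monic factor $\gcd(\bar q,p_W^{\,\delta})$ of $\bar q$ is coprime to its cofactor, and by Hensel's lemma it lifts to a factorization $F=q_WF_1$ in $K[[\eta]][T]$. The cofactor need not be monic. Indeed, if division by the current approximation $\tilde q$ gives $F=\tilde q\tilde F_1+R$, then $\tilde q+(R/\tilde F_1\bmod\tilde q)$ has twice the precision.

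Modulo $q_W$, the polynomial $F_1$ is a unit and $F'=q_W'F_1$. Lemma \ref{lem:denom} therefore gives $\eta^{2W}\in\langle q_W,F'\rangle$. Proposition \ref{prop:MS} provides $U$ and $i\le2W$ with
\[
UF'\equiv\eta^i(1+\eta\tilde R)\pmod{q_W},
\]
where $\tilde R$ is bounded. Inverting $1+\eta\tilde R$ by Newton iteration yields $1/F'\bmod q_W$.

Finally, $v_j$ and $\omega$ are $\eta^aq^\rho/F'\bmod q_W$ for $\rho=Z_j$ and $\rho=1/J$. Both factors have order at least $-O(\Omega)$, so precision $M+O(\Omega)$ suffices throughout this step. The cost is $\sO(r\delta(M+\Omega))$.

\paragraph{Step 5: lifting in $\eps$}
Let $\theta\colon K\to K[[t]]$ be the ring homomorphism that replaces $e$ by $e+t$ and expands in $t$. Extend it coefficientwise to series in $\eta$ and polynomials in $T$.

The triple $(q_W,v,\omega)$ satisfies \eqref{eq:triple} for $G(\eta,e,Z)$ and $\varphi(e,Z)$. So $(\theta q_W,\theta v,\theta\omega)$ satisfies \eqref{eq:triple} for $G(\eta,e+t,Z)$ and $\varphi(e+t,Z)$. By uniqueness, it is the Newton lift over the field $\mathbb K=K((\eta))$. Lemma \ref{lem:denom} now gives
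\begin{equation}\label{eq:integral}
\theta q_W,\quad\eta^W\theta v_j,\quad\eta^W\theta\omega\ \in\ K[[\eta,t]][T].
\end{equation}
In other words, the poles in $\eta$ do not grow with the precision in $t$.

We claim that one step \eqref{eq:newton} loses at most $4dW$ terms of precision in $\eta$. Each entry $\Xi$ of $(\Psi,\Phi)$ has degree at most $2d$ in $(Z,Y)$. Let $\mathcal L_0,\dots,\mathcal L_{2d}$ be the Lagrange basis for the nodes $0,\dots,2d$. Interpolating $x\mapsto\Xi(xV)$ gives
\[
\eta^{2dW}\,\Xi(\eta^{-W}V)=\sum_{i=0}^{2d}\eta^{2dW}\mathcal L_i(\eta^{-W})\;\Xi(iV),
\]
and each $\eta^{2dW}\mathcal L_i(\eta^{-W})$ is a polynomial in $\eta$.

Let $\tilde q$ and $V$ be $\theta q_W$ and $\eta^W(\theta v,\theta\omega)$ truncated modulo $t^j$. By this identity, $\eta^{2dW}\psi$ and $\eta^{2dW}\chi$ are obtained with $O(dL')$ ring operations in $K[[\eta]][t,T]/(t^{2j},\tilde q)$. The products of the polynomials \eqref{eq:newton} by $\eta^{4dW}$ then follow without any division by $\eta$. If $\tilde q$ and $V$ are known modulo $\eta^{M'}$, so are these products. By \eqref{eq:integral}, we can divide them by the appropriate powers of $\eta$, and we get the next $\tilde q$ and $V$ modulo $\eta^{M'-4dW}$. This proves the claim.

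After $\log_2\kappa$ steps, we know $\theta q_W$ and $\eta^W\theta v$ modulo $(\eta^{W+1},t^\kappa)$. By \eqref{eq:balance}, the cost is
\[
\sO(dL'\cdot\delta M\kappa)=\sO(L'd^2D\,\delta\,\Omega)=\sO(n^{O(1)}LD^5\delta^2).
\]

\paragraph{Step 6: reconstruction}
The identity $q_W^{Z_j}=v_jq_W'\bmod q_W$ gives $\theta q_W^{Z_j}$ modulo $(\eta,t^\kappa)$. So we know the images under $\theta$, modulo $t^\kappa$, of the input of \textsf{Limit} for $\cZ_W$.

For $c\in K$, the constant term of $\theta c$ is $c$. Thus $\theta c$ is either zero or a unit, and its constant term tells which. Any computation over $K$ can therefore be performed on images under $\theta$ modulo $t^\kappa$, at a cost of $\sO(\kappa)$ per operation. We run \textsf{Limit} in this way and obtain $\theta p_W$ and the $\theta p_W^{Z_j}$ modulo $t^\kappa$.

Their coefficients are the Taylor expansions at $\eps=e$ of the rational functions that we have to return. By Proposition \ref{prop:weights} and Lemma \ref{lem:coeff} with $h_0=1$, these functions have numerators and denominators of degree at most $2D\Omega/W<\kappa/2$. Pad\'e approximation and the substitution $t=\eps-e$ recover them. The cost is $\sO(r\delta\kappa)$.

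\medskip
There are $O(\log\Omega)$ values of $W$, and the bound for Step 5 dominates the others. All degrees in $T$ are at most $|\cZ|\le\delta$. This proves Theorem \ref{thm:curves}.\qed

\section{Complexity analysis}\label{sec:cost}

\subsection{Random choices and root separation}\label{sec:size}
A family of candidates has $O(\Upsilon\log\Omega)$ triples, each of degree at most $\delta$. So \textsf{Optimize} makes at most $C_0=O(\log(\Upsilon\Omega))$ calls to \textsf{Candidates}.

In each call, with the values of $Q$ and $\Upsilon$ of that call, we draw the coordinates of $\pi$ uniformly from $\{1,\dots,2^{Q'}\}$, where $Q'=Q+3+\lceil\log_2(\Upsilon C_0)\rceil$. By Proposition \ref{prop:special} and the Schwartz--Zippel lemma, all calls succeed with probability at least $3/4$. Since $m\le\Upsilon$, building these integers from random bits takes $O((\Upsilon+n)Q')$ operations. This range is crude, and serves only to make the probability explicit: any positive rational choice outside the hypersurface $E=0$ gives a family of candidates. A run that divides by zero or exceeds its time bound is stopped.

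\begin{lemma}\label{lem:height}
If the call $\textsf{Candidates}(f,S)$ succeeds, its polynomials $P$ and $p$ are proportional to integer polynomials of bit size $(\tau+Q')(nD)^{O(n^2)}$.
\end{lemma}

\begin{proof}
At a point of $\cZ$, the $\nabla g_i$ with $i\in I$ are linearly independent by Sard's theorem. So $\Lambda_0$ does not vanish there, and it vanishes on no component of $\sS_I$.

Solving $G=0$ for $u$ and $(\gamma_i)_{i\in I}$ expresses them as rational functions of $(\eta,\eps,Z)$. Add $\eta,\eps,\ell_1,\dots,\ell_r$ and $\varphi$ to this list. We get $\nu+1$ rational functions of the $\nu=2r+2$ variables $(\eta,\eps,\ell_1,\dots,\ell_r,Z)$. They have the common denominator $\eta\eps\Lambda_0$ and numerators of degree at most $D+3$.

A relation of degree at most $c$ among them is a solution of a homogeneous linear system over $\mathbb Z$. This system has $\binom{c+\nu+1}{\nu+1}$ unknowns and at most
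\[
\binom{c(D+3)+\nu}{\nu}\le(D+3)^\nu\binom{c+\nu}{\nu}
\]
equations. For $c=(\nu+1)(D+3)^\nu$ there are more unknowns than equations. Cramer's rule then gives a non-zero $\mathcal A\in\mathbb Z[u,\gamma,\ell_1,\dots,\ell_r,\eta,\eps,T]$, of degree at most $c$ and bit size $\tau(nD)^{O(n^2)}$, that vanishes on $\sS_I$ when $T=\varphi$.

Take the lowest non-zero coefficient of $\mathcal A$ in $\eta$. It vanishes on $\sC_I$ when $T=\varphi$. Its own lowest non-zero coefficient $\mathcal A_0$ in $\eps$ vanishes at every finite limit of $\varphi$ on $\sC_I$ as $\eps\to0$. So the squarefree polynomial $P$ or $p$ associated with $\varphi$ divides $\mathcal A_0$ in $K[T]$.

By Gauss's lemma, its primitive multiple in $\mathbb Z[\pi,T]$ divides $\mathcal A_0$. By Gelfond's inequality \cite[Lemma 1.6.11]{BG}, this multiple has bit size $\tau(nD)^{O(n^2)}$. Its leading coefficient in $T$ is, up to a constant, the least common denominator of the coefficients of the monic polynomial, so it does not vanish at the chosen point. Substituting that point proves the lemma.
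\end{proof}

Apply the standard bounds on the size and separation of roots \cite[Chapter 10]{BPR} to products of two of these polynomials. They show that $\sigma=2^{-B}$ is admissible for an effectively given power of two $B=(\tau+Q')(nD)^{O(n^2)}$. This $\sigma$ is computed by
\[
\log_2B=O\big(\log\tau+\log Q'+n^2\log(nD)\big)
\]
squarings.

\subsection{Complexity estimates}

\subsubsection{Complexity of \textsf{Candidates} and \textsf{IsEmpty}}
By Theorem \ref{thm:curves}, \textsf{Candidates} costs $\sO(n^{O(1)}LD^5\Upsilon\delta^2)$. One more inequality multiplies $\Upsilon$ by at most $2$. It multiplies $\delta$ by at most $2n$, because $\delta_{k+1}\le2n\delta_k$. For each triple, evaluating the constraints modulo $p$ and determining their signs takes $\sO(n^{O(1)}L\delta^2)$ operations. So each call to \textsf{IsEmpty} obeys the same bound as \textsf{Candidates}.

\subsubsection{Complexity of \textsf{FindInfimum}}
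There are fewer than $C_0$ calls to \textsf{IsEmpty}. For each triple, \textsf{ApproximateRoots} costs $\sO(\delta^2\log B)$. Horner's rule gives $P^\star(f(v))\bmod p$ in $\sO(L\delta+\delta^2)$ operations, and the sign determinations cost $\sO(L\delta^2)$. Sorting the $c_i$ takes $\sO(\Upsilon\delta\log\Omega)$ comparisons.

\subsubsection{Complexity of the Algorithm}
These estimates, with Propositions \ref{prop:special} and \ref{prop:find}, prove the main result.

\begin{theorem}\label{thm:main}
Let $f,f_1,\dots,f_s\in\mathbb Z[\X]$ be arbitrary polynomials of degree at most $D$ and bit size at most $\tau$, with $D,\tau\ge2$, given by a straight-line program of length at most $L$, with $L>s$. With probability at least $3/4$, \textsf{Optimize} returns
\begin{itemize}
\item $+\infty$ if $S$ is empty, and $-\infty$ if $f$ is unbounded below on $S$;
\item otherwise, a polynomial of degree at most $\delta$ with an interval isolating $f^\star$ among its roots, together with a minimizer or the correct statement that there is none.
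\end{itemize}
It performs
\[
\sO\big(n^{O(1)}\,L\,D^5\,\Upsilon\,\delta^2\log\tau\big)
\]
arithmetic operations and sign tests in $\Q$.
\end{theorem}

\begin{corollary}\label{cor:main}
The same output can be computed within the following bounds.
\begin{enumerate}
\item For an arbitrary real algebraic set, $\sO\big(LD^5(2D-1)^{2n}\log\tau\big)$ operations, the polynomial now having degree at most $2n(2D-1)^n$.
\item For $s$ arbitrary constraints, $\sO\big(n^{O(1)}(12n^2)^sLD^5(D-1)^{2n}\log\tau\big)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first bound, describe the set by the single inequality $-\sum_if_i^2\ge0$. It has degree at most $2D$, evaluation length $O(L)$ and bit size $O(\tau+n\log D+\log L)$. Then $\Upsilon=2$ and $\delta\le2n(2D-1)^n$, and the powers of $n$ are absorbed by $\sO$. For the second bound, use $\Upsilon\le3^s$ and $\delta\le(2n)^s(D-1)^n$.
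\end{proof}

For $s=0$, the second bound replaces the factor $D^{4n}$ of \cite{S08} by $D^5(D-1)^{2n}$. For $D=2$ and fixed $s$ it is polynomial in $n$; a polynomial bound in that case was announced by Grigoriev and Pasechnik \cite{GP}.

\begin{thebibliography}{99}
\bibitem{BGHS} B. Bank, M. Giusti, J. Heintz and M. Safey El Din, \emph{Intrinsic complexity estimates in polynomial optimization}, J. Complexity 30 (2014).
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BS} W. Baur and V. Strassen, \emph{The complexity of partial derivatives}, Theoret. Comput. Sci. 22 (1983).
\bibitem{Be} S. J. Berkowitz, \emph{On computing the determinant in small parallel time using a small number of processors}, Inform. Process. Lett. 18 (1984).
\bibitem{BFS} J. Berthomieu, A. Ferguson and M. Safey El Din, \emph{On the computation of asymptotic critical values of polynomial maps and applications}, arXiv:2104.00913.
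\bibitem{BG} E. Bombieri and W. Gubler, \emph{Heights in Diophantine Geometry}, Cambridge University Press, 2006.
\bibitem{ET} B. El Hilany and E. Tsigaridas, \emph{Bounds on the infimum of polynomials over a generic semi-algebraic set using asymptotic critical values}, arXiv:2407.17093.
\bibitem{Fu} W. Fulton, \emph{Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{GG} J. von zur Gathen and J. Gerhard, \emph{Modern Computer Algebra}, 3rd ed., Cambridge University Press, 2013.
\bibitem{GLS} M. Giusti, G. Lecerf and B. Salvy, \emph{A Gr\"obner free alternative for polynomial system solving}, J. Complexity 17 (2001).
\bibitem{GS} A. Greuet and M. Safey El Din, \emph{Probabilistic algorithm for polynomial optimization over a real algebraic set}, SIAM J. Optim. 24 (2014); arXiv:1307.8281.
\bibitem{GP} D. Grigoriev and D. V. Pasechnik, \emph{Polynomial-time computing over quadratic maps I: sampling in real algebraic sets}, Comput. Complexity 14 (2005).
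\bibitem{HJ} B. Hanzon and D. Jibetean, \emph{Global minimization of a multivariate polynomial using matrix methods}, J. Global Optim. 27 (2003).
\bibitem{JP} G. Jeronimo and D. Perrucci, \emph{A probabilistic symbolic algorithm to find the minimum of a polynomial function on a basic closed semialgebraic set}, Discrete Comput. Geom. 52 (2014); arXiv:1304.5558.
\bibitem{Le} G. Lecerf, \emph{Computing the equidimensional decomposition of an algebraic closed set by means of lifting fibers}, J. Complexity 19 (2003).
\bibitem{MoSo} A. Morgan and A. Sommese, \emph{A homotopy for solving general polynomial systems that respects $m$-homogeneous structures}, Appl. Math. Comput. 24 (1987).
\bibitem{MS} G. Moroz and \'E. Schost, \emph{A fast algorithm for computing the truncated resultant}, Proc. ISSAC 2016; arXiv:1609.04259.
\bibitem{NR} J. Nie and K. Ranestad, \emph{Algebraic degree of polynomial optimization}, SIAM J. Optim. 20 (2009).
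\bibitem{Pan} V. Y. Pan, \emph{Approximating complex polynomial zeros: modified Weyl's quadtree construction and improved Newton's iteration}, J. Complexity 16 (2000).
\bibitem{Pe} D. Perrucci, \emph{Linear solving for sign determination}, Theoret. Comput. Sci. 412 (2011); arXiv:0911.5707.
\bibitem{PW} A. Poteaux and M. Weimann, \emph{Computing Puiseux series: a fast divide and conquer algorithm}, Ann. H. Lebesgue 4 (2021); arXiv:1708.09067.
\bibitem{RRS} F. Rouillier, M.-F. Roy and M. Safey El Din, \emph{Finding at least one point in each connected component of a real algebraic set defined by a single equation}, J. Complexity 16 (2000).
\bibitem{S08} M. Safey El Din, \emph{Computing the global optimum of a multivariate polynomial over the reals}, Proc. ISSAC 2008.
\bibitem{SS} M. Safey El Din and \'E. Schost, \emph{Bit complexity for multi-homogeneous polynomial system solving. Application to polynomial minimization}, J. Symbolic Comput. 87 (2018); arXiv:1605.07433.
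\bibitem{Sc} \'E. Schost, \emph{Computing parametric geometric resolutions}, Appl. Algebra Engrg. Comm. Comput. 13 (2003).
\end{thebibliography}
\end{document}
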